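\documentclass[3p, authoryear, 10pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}

\newcommand{\dd}{\mathrm d}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\begin{frontmatter}
\title{Uniform mean estimation for bounded processes: a characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which bounded stochastic processes admit distribution-free uniform confidence bands for their mean that shrink as i.i.d.\ observations accumulate. For every separable class of sample paths, the minimax average width of a $(1-\delta)$-band converges to exactly $(1-\delta)\Delta$. Here $\Delta$ is the largest gap between the upper and lower Darboux sums of a path, minimised over finite partitions. Hence, shrinking bands exist if and only if the paths have finite bracketing numbers. Whenever they exist, coin-betting provides shrinking bands that are also anytime-valid and allow for dependent observations. We further construct a band that matches, at every law, the width available to an oracle who knows that law, up to a constant factor and a discretisation term. For processes that are monotonic in each of $d\geq2$ parameters, the maximal width of a band cannot shrink, yet the minimax average width from $T$ observations is of order $\min\{1,\sqrt{d\log d/T}\}$.
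\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper asks which bounded stochastic processes admit informative \emph{uniform} confidence bands for their mean. A typical instance comes from risk control \citep{bates2021}, where $f(X,y)$ is the loss incurred on a random input $X$ by a predictor with tuning parameter $y$. A band that contains the risk $\E[f(X,y)]$ at every $y$ remains valid however $y$ is then selected from the data. For a scalar parameter and a monotonic loss, \citet{clerico2025} build such bands from coin-betting and a PAC-Bayesian inequality. That inequality holds for every bounded process, but it only controls averages over $y$. Monotonicity is what \emph{derandomises} it into a statement about each point. Which property of the paths is really needed, and could a different method succeed where this one fails?

The classical answer would be uniform convergence of the empirical mean \citep{vapnik1971}. This is too demanding once the width may depend on $y$ and on the data. We will see that, with two monotonic parameters, uniform convergence fails, although there are bands that are valid everywhere and have width $O(T^{-1/2})$ on average. We therefore require coverage at every point, and judge a band by its width averaged under a prior on the parameter.

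Our main result (\Cref{thm:main}) computes the limit of the minimax average width for any separable class of paths. It shows that shrinking bands exist exactly when the paths are \emph{uniformly Riemann integrable}. It also shows that no method improves, in the limit, on betting on the upper and lower envelopes of the paths. Two finite-sample results accompany it. \Cref{thm:oracle} gives a band that adapts to the whole law of the process, and not only to its variance. \Cref{thm:monotone} determines the minimax width for monotonic processes with any number of parameters, up to an absolute constant.

\paragraph{Related work}
Coin-betting confidence sequences are developed by \citet{orabona2024} and \citet{waudbysmith2024}, and their PAC-Bayesian version by \citet{jang2023}. \citet{howard2022} give anytime-valid bands for a distribution function, and \citet{nguyen2024} prove an inequality of Dvoretzky-Kiefer-Wolfowitz type for monotonic processes with one parameter. For dependent data, \citet{mineiro2023} use a multiresolution union bound, and \citet{hultberg2026} give a general construction from partitions and envelopes. The band in \Cref{sec:method} is a close relative of these, combined with chaining in the spirit of \citet{ossiander1987} and \citet{audibert2007}. These works provide sufficient conditions, whereas our main contribution is the converse. Average width is a classical criterion for bands in linear models \citep{naiman1984}. For functional data, \citet{bastian2026} relate the existence of bands of width $T^{-1/2}$ around a given estimator to a majorising measure condition. We allow arbitrary procedures and require finite-sample coverage.

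Impossibility results for distribution-free inference go back to \citet{bahadur1956}, and we borrow the device of resampling from a random finite population from this literature (see \citealp{barber2020}). The closest mathematical work is on bracketing. \citet{adams2012} show that separable Vapnik-Chervonenkis (VC) classes have finite bracketing numbers, and \citet{vanhandel2013} shows that finite bracketing under \emph{all} measures is equivalent to the universal Glivenko-Cantelli property. Both extract Boolean independent families from a class that cannot be bracketed. We need a \emph{random} family that works against every band at once and retains the exact size of the gap, which we obtain from a minimax argument. Our condition involves a single measure, and is strictly stronger than the Glivenko-Cantelli property for that measure.

\paragraph{Notation}
We write $[1:m]=\{1,\dots,m\}$, and $a\lesssim b$ if $a\leq Kb$ for an absolute constant $K$. Partitions are finite, with non-empty Borel cells. For a function $h$, we let $\osc_Ch=\sup_Ch-\inf_Ch$. For a positive weight $w$, we let $\|h\|_w=\sup|h|/w$. The binary relative entropy is denoted by $\kl$.

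\section{Setting}

Let $\X$ and $\Y$ be standard Borel spaces, $f:\X\times\Y\to[0,1]$ a Borel function, and $\pi$ a probability measure on $\Y$. The \emph{paths} are the functions $f_x=f(x,\cdot)$, and $\K=\{f_x:x\in\X\}$. Given i.i.d.\ observations $X_1,\dots,X_T$ from a law $P$ on $\X$, we let $F_P(y)=\E_P[f(X,y)]$ and $\hat F_T=\frac1T\sum_{t=1}^Tf_{X_t}$.

For $\delta\in(0,1)$, a \emph{$(1-\delta)$-band} is a pair of functions $L\leq U$ from $\Y$ to $[0,1]$, computed from the observations and possibly an independent random seed,\footnote{Measurability in the data is understood in the universal sense, and bands are jointly measurable for the product of this $\sigma$-field with the Borel $\sigma$-field of $\Y$. By the measurable projection theorem, all suprema over $y$ below are measurable.} such that for every law $P$
\begin{equation*}
\PP\Big(\forall y\in\Y\,,\;F_P(y)\in[L(y),U(y)]\Big)\geq1-\delta\,.
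\end{equation*}
Its \emph{width} is $W=\int(U-L)\dd\pi$, and the minimax width is
\begin{equation*}
W_T^\star(\delta)=\inf_{(L,U)}\sup_P\E_P[W]\,,
\end{equation*}
where the infimum is over all $(1-\delta)$-bands. The trivial band, which reports $[0,1]$ with probability $1-\delta$ and $\{0\}$ otherwise, shows that $W_T^\star(\delta)\leq1-\delta$.

For a partition $\Pi$ of $\Y$, we define
\begin{equation*}
\Delta(\Pi)=\sup_{x\in\X}\sum_{C\in\Pi}\pi(C)\osc_Cf_x\,,\qquad\Delta=\inf_\Pi\Delta(\Pi)\,.
\end{equation*}
We call $\Delta$ the \emph{Darboux gap}, and say that the paths are \emph{uniformly Riemann integrable} if $\Delta=0$. The cells are arbitrary Borel sets, and refining $\Pi$ cannot increase $\Delta(\Pi)$. As in \citet{vanhandel2013}, $\K$ is \emph{separable} if it has a countable subset that is dense for the topology of pointwise convergence. This holds, for instance, if $\K$ is countable, or consists of continuous functions on a compact metric space.

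\section{Method}\label{sec:method}

We first construct bands for an arbitrary process. In this section the observations may be dependent. We let $P_t$ be the conditional law of $X_t$ given the past, and take as target $\bar F_T=\frac1T\sum_{t=1}^TF_{P_t}$, which is $F_P$ in the i.i.d.\ case.

\paragraph{Coin-betting}
We need the following standard consequence of Ville's inequality.

\begin{lemma}\label{lemma:bet}
Let $(Z_t)_{t\geq1}$ be an adapted sequence in $[0,1]$ with conditional means $\mu_t$, and let $\bar Z_T$ and $\bar\mu_T$ denote the averages over $[1:T]$. For $\beta\in(0,1)$, with probability at least $1-\beta$, for all $T\geq1$,
$$\bar Z_T-\bar\mu_T\leq2\sqrt{\bar Z_T\,\ell/T}\,,\qquad\ell=\log\tfrac{(2+\log_2T)^2}{\beta}\,.$$
For an i.i.d.\ sequence and a single $T$, one can take $\ell=\log(1/\beta)$.
\end{lemma}
\begin{proof}
For $\theta>0$, betting the fraction $\theta/(1+\theta\mu_t)$ on the coin $Z_t-\mu_t$ gives the wealth
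$$\prod_{t=1}^T\frac{1+\theta Z_t}{1+\theta\mu_t}\geq\exp\Big(T\big((\theta-\theta^2/2)\bar Z_T-\theta\bar\mu_T\big)\Big)\,.$$
The wealth is a non-negative martingale starting at $1$. We apply Ville's inequality with $\theta=2^{-i}$ at level $\beta/(i+2)^2$, for each integer $i\geq0$. With probability at least $1-\beta$, for all $T$ and all $i\leq\log_2T$,
$$\bar Z_T-\bar\mu_T\leq2^{-i-1}\bar Z_T+2^i\ell/T\,.$$
If $\bar Z_T\leq\ell/T$ the claim is trivial. Otherwise, we take $i$ with $2^i\leq\sqrt{T\bar Z_T/\ell}<2^{i+1}$, which is allowed as $\ell\geq1$. The last statement follows from Theorem 1 of \citet{hoeffding1963}, since $\kl(p,q)\geq(p-q)^2/(2p)$ for $p>q$.\qed
\end{proof}

\paragraph{Replacing monotonicity}
The upper bound of \citet{clerico2025} at a point $y_0$ is computed from the values $f(X_t,y_+)$, for some $y_+\geq y_0$. These are the suprema of the paths over $[y_0,y_+]$, and this reading makes sense without any order on $\Y$. Fix partitions $(\Pi_j)_{j\geq1}$, each refining the previous one. Let $u_j(x,y)$ and $l_j(x,y)$ be the supremum and the infimum of $f_x$ over the cell of $\Pi_j$ containing $y$, with $u_0=1$ and $l_0=0$. Let $\hat u_j$ and $\hat l_j$ be their averages over $X_1,\dots,X_T$. We set
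\begin{equation*}
U_T=\inf_{k\geq0}\Big\{\hat u_k+2\sum_{j=1}^k\sqrt{(\hat u_{j-1}-\hat u_j)\tfrac{\ell_{j,T}}T}\Big\}\,,\qquad
L_T=\sup_{k\geq0}\Big\{\hat l_k-2\sum_{j=1}^k\sqrt{(\hat l_j-\hat l_{j-1})\tfrac{\ell_{j,T}}T}\Big\}\,,
\end{equation*}
where $\ell_{j,T}=\log\big(2|\Pi_j|(j+1)^2(2+\log_2T)^2/\delta\big)$. Note that $0\leq L_T\leq\hat F_T\leq U_T\leq1$.

\begin{proposition}\label{pro:band}
With probability at least $1-\delta$, we have $L_T(y)\leq\bar F_T(y)\leq U_T(y)$ for all $T\geq1$ and $y\in\Y$. Moreover, with $\Delta_0=1$ and $\Delta_j=\Delta(\Pi_j)$, for every sequence of observations and every $k$,
\begin{equation}\label{eq:width}
\int(U_T-L_T)\dd\pi\leq\Delta_k+3\sum_{j=1}^k\sqrt{\Delta_{j-1}\ell_{j,T}/T}\,.
\end{equation}
For i.i.d.\ observations and a single $T$, the factor $(2+\log_2T)^2$ can be removed from $\ell_{j,T}$.
\end{proposition}
\begin{proof}
The increments $u_{j-1}-u_j$ and $l_j-l_{j-1}$ lie in $[0,1]$, and depend on $y$ only through its cell in $\Pi_j$. We apply \Cref{lemma:bet} to both, for each $j$ and each cell, with $\beta=\delta/(2|\Pi_j|(j+1)^2)$. These levels sum to less than $\delta$. Coverage follows by summing the resulting bounds, since
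$$\sum_{j=1}^k(l_j-l_{j-1})\leq f\leq1-\sum_{j=1}^k(u_{j-1}-u_j)\,.$$
The two empirical increments at level $j$ sum to at most $\hat u_{j-1}-\hat l_{j-1}$, whose integral is at most $\Delta_{j-1}$. Thus \eqref{eq:width} follows from $2\sqrt a+2\sqrt b\leq3\sqrt{a+b}$ and Jensen's inequality.\qed
\end{proof}

Taking common refinements, we can arrange that $\Delta_j\to\Delta$. The bound \eqref{eq:width}, minimised over $k$, then tends to $\Delta$ as $T\to\infty$.

\section{Characterisation}\label{sec:char}

Replacing each path by its envelopes may look wasteful, since different paths can attain their suprema at different points of a cell. We now show that nothing is lost in the limit.

\begin{theorem}\label{thm:main}
Let $\K$ be separable and $\delta\in(0,1)$. Then $W_T^\star(\delta)\geq(1-\delta)\Delta$ for every $T$, and
$$\lim_{T\to\infty}W_T^\star(\delta)=(1-\delta)\Delta\,.$$
\end{theorem}

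The proof has two ingredients.

\paragraph{Resampling}
Let $X_1^*,\dots,X_m^*$ be independent random elements of $\X$, with paths $g_j=f_{X_j^*}$. Let $P^*$ be their empirical law, whose mean function is $F^*=\frac1m\sum_{j=1}^mg_j$. We draw independent uniform indices $I_1,\dots,I_T$ from $[1:m]$, and run a $(1-\delta)$-band on $X_t=X^*_{I_t}$. Given $P^*$, this is an i.i.d.\ sample from $P^*$. So the band contains $F^*$ with probability at least $1-\delta$, and its expected width in this experiment is at most $\sup_P\E_P[W]$.

Let $J$ be the set of indices that were never drawn, so that $|J|\geq m-T$. Let $\G$ be the $\sigma$-field generated by the indices, the observations and the seed. The band is $\G$-measurable. Given $\G$, the variables $(X_j^*)_{j\in J}$ are still independent, with their original laws.

\paragraph{Accumulating oscillations}
The key step is to find independent paths whose oscillations add up instead of averaging out, even after an arbitrary function is added to their sum. This function will play the role of the band.

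\begin{lemma}\label{lemma:accumulate}
Let $\K$ be separable, $m\geq1$ and $\eps>0$. There are independent $X_1^*,\dots,X_m^*$, each taking finitely many values, such that for every $J\subseteq[1:m]$ and all Borel $v,v':\Y\to[-m,m]$,
$$\E\Big[\sup_\Y\Big(v+\sum_{j\in J}g_j\Big)+\sup_\Y\Big(v'-\sum_{j\in J}g_j\Big)\Big]\geq\int(v+v')\dd\pi+|J|(\Delta-\eps)\,.$$
\end{lemma}
\begin{proof}
Let $S_\Pi(h)=\sum_{C\in\Pi}\pi(C)\esssup_Ch$, where null cells are omitted. By \Cref{lemma:step} with $M=2m$, starting from $\Pi_0=\{\Y\}$, we can recursively choose finitely supported laws $\nu_k$ and partitions $\Pi_k$ such that, if $X_k^*\sim\nu_k$,
$$\E\big[S_{\Pi_{k-1}}(h+g_k)+S_{\Pi_{k-1}}(h'-g_k)\big]\geq S_{\Pi_k}(h)+S_{\Pi_k}(h')+\Delta-\eps$$
for all Borel $h$ and $h'$ bounded by $2m$. We take the $X_k^*$ independent. Let $G_k=\sum_{j\in J,\,j>k}g_j$ and
$$A_k=\E\big[S_{\Pi_k}(v+G_k)+S_{\Pi_k}(v'-G_k)\big]\,.$$
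If $k\in J$, conditioning on $(X_j^*)_{j>k}$ gives $A_{k-1}\geq A_k+\Delta-\eps$. If $k\notin J$, then $A_{k-1}\geq A_k$, as $\Pi_k$ refines $\Pi_{k-1}$. We conclude, since the left-hand side of the claim is at least $A_0$, and $A_m\geq\int(v+v')\dd\pi$.\qed
\end{proof}

\begin{proof}[of \Cref{thm:main}]
Fix $T$, a $(1-\delta)$-band, and $\eps>0$. Choose $m$ such that $T/m\leq\eps$ and $e^{-m\eps^2/2}\leq\eps$. We run the resampling experiment with the variables of \Cref{lemma:accumulate}, and let
$$D=\sup_\Y(F^*-U)+\sup_\Y(L-F^*)\,.$$
If the band contains $F^*$, then $D\leq0$. Conditionally on $\G$, we apply \Cref{lemma:accumulate} with $v=\sum_{j\notin J}g_j-mU$ and $v'=mL-\sum_{j\notin J}g_j$. This gives
$$\E[D|\G]\geq\tfrac{|J|}m(\Delta-\eps)-W\geq\Delta-2\eps-W\,.$$
Changing one path $g_j$, with $j\in J$, changes $D$ by at most $2/m$. So, on the event $\{W\leq\Delta-3\eps\}$, the bounded differences inequality \citep{mcdiarmid1989} yields $\PP(D\leq0|\G)\leq e^{-m\eps^2/2}\leq\eps$. Therefore,
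$$1-\delta\leq\PP(D\leq0)\leq\PP(W>\Delta-3\eps)+\eps\,.$$
Letting $\eps\to0$, we obtain $\sup_P\E_P[W]\geq(1-\delta)\Delta$.

Conversely, fix $\delta'\in(0,\delta)$, and take the band of \Cref{pro:band} at level $\delta'$, with $\Delta_j\to\Delta$. We report it with probability $(1-\delta)/(1-\delta')$, and report $L=U=0$ otherwise. This is a $(1-\delta)$-band, so $\limsup_TW_T^\star(\delta)\leq\frac{1-\delta}{1-\delta'}\Delta$. It remains to let $\delta'\to0$.\qed
\end{proof}

Recall that $\K$ has \emph{finite bracketing numbers} in $L^1(\pi)$ if, for each $\eps>0$, it is covered by finitely many sets $\{g:a\leq g\leq b\}$ with $a$ and $b$ Borel and $\int(b-a)\dd\pi\leq\eps$.

\begin{corollary}\label{cor:equiv}
If $\K$ is separable, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $\delta\in(0,1)$, we have $W_T^\star(\delta)\to0$.
\item[(b)] The paths are uniformly Riemann integrable.
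\item[(c)] The class $\K$ has finite bracketing numbers in $L^1(\pi)$.
\item[(d)] For every $\delta\in(0,1)$, there are bands that are anytime-valid for $\bar F_T$ under arbitrary dependence, and whose width tends to $0$ uniformly over all sequences of observations.
\end{enumerate}
\end{corollary}
\begin{proof}
\Cref{thm:main} shows that (a) implies (b), \Cref{pro:band} shows that (b) implies (d), and (d) clearly implies (a). If $\Delta(\Pi)\leq\eps$, rounding the envelopes of each path outwards to multiples of $\eps$ gives finitely many $3\eps$-brackets. Conversely, given finitely many $\eps$-brackets with endpoints clipped to $[0,1]$, choose $\Pi$ so that every endpoint oscillates by at most $\eps$ on each cell. Then $\Delta(\Pi)\leq3\eps$.\qed
\end{proof}

The brackets in (c) are for the paths $f(x,\cdot)$ under the prior. In empirical process theory one usually brackets the functions $f(\cdot,y)$ under $P$, and bracketing is then only a sufficient condition.

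Separability is used only in \Cref{lemma:ess}, to pass from suprema to essential suprema. If coverage is required simultaneously at $\pi$-almost every $y$, and $\Delta$ and the envelopes are defined with essential suprema and infima, the same proof gives \Cref{thm:main} for every Borel $f$. Coverage in \Cref{pro:band} then follows from Fubini's theorem.

\paragraph{Examples}
Let $\pi$ be the Lebesgue measure on $[0,1]^d$, and let $\K$ consist of the smooth functions $g$, valued in $[0,1]$, with $\int|\nabla g|^2\dd\pi\leq1$. For $d=1$ the class is equicontinuous, so $\Delta=0$. For $d=2$, points have zero capacity. Hence, after picking two points in each non-null cell of a partition, we can find a path equal to $1$ at the first point of each pair and to $0$ at the second. So $\Delta=1$, and the trivial band is minimax at every sample size.

Next, let $\K$ consist of the indicators of $\pi$-independent sets $(B_k)_{k\geq2}$ with $\pi(B_k)=1/k$. This is a $\pi$-Donsker class, as $\sum_k\pi(B_k)^2<\infty$ \citep{dudley1999}. However, a non-null cell is contained in only finitely many $B_k$. By independence, the indices $k$ for which it misses $B_k$ satisfy $\sum1/k<\infty$. So, for each partition, some $B_k$ splits every non-null cell, and again $\Delta=1$.

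Finally, if $\K$ consists of the indicators of a separable VC class, the dual class is also VC, and bands of constant width shrink. \Cref{cor:equiv} then recovers the bracketing theorem of \citet{adams2012}.

\section{Adaptivity}\label{sec:adapt}

We now ask how narrow a band can be at a given law and sample size. Our benchmark is the \emph{oracle width}
\begin{equation*}
O_T(P)=\inf\Big\{\int w\,\dd\pi\;:\;w:\Y\to(0,\infty)\text{ Borel}\,,\;\E_P\big[\|\hat F_T-F_P\|_w\big]\leq1\Big\}\,.
\end{equation*}
By Markov's inequality, $\hat F_T\pm w/\delta$ contains $F_P$ with probability at least $1-\delta$, for any feasible $w$. However, this $w$ is tailored to $P$, and gives no guarantee under other laws. We let $\sigma_P(y)^2=\Var_P f(X,y)$.

\begin{theorem}\label{thm:oracle}
\emph{(a)} For every partition $\Pi$, $T\geq4$ and $\delta\leq1/2$, there is a $(1-\delta)$-band such that, for every $P$,
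$$\E_P[W]\lesssim O_T(P)+\sqrt{\tfrac{\log(1/\delta)}T}\int\sigma_P\,\dd\pi+\Delta(\Pi)+\tfrac{\log(|\Pi|T/\delta)}T\,.$$
\emph{(b)} Let $\delta\leq1/8$, and let $P^*$ be the empirical law of $2T$ independent draws from any law $P$. Every $(1-\delta)$-band based on $T$ observations satisfies
$$\E\big[\E_{P^*}[W]\big]\geq\tfrac1{92}O_T(P)-\tfrac1T\,.$$
\end{theorem}
\begin{proof}
(a) We report $[0,1]$ on null cells, and ignore them from now on. Let $s=\lfloor T/2\rfloor$, $\ell=\log(|\Pi|T/\delta)$ and $r=\log(3/\delta)\leq\ell$. Let $z_C(x)$ be the $\pi$-average of $f_x$ over $C$. Let $Q$ be the law of the vector $z(X)$, with means $\mu_C$ and standard deviations $\sigma_C$. Let $\hat Q$ be the empirical law of $z(X_1),\dots,z(X_s)$, with standard deviations $\hat\sigma_C$. For a law $Q'$ on $[0,1]^\Pi$ and positive weights $(w_C)$, we denote by $R(Q',w)$ the expected $\|\cdot\|_w$-norm of the centred average of $s$ independent draws from $Q'$.

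We apply \Cref{lemma:var} with $\beta=\delta/(3T)$, and then \Cref{lemma:compare}. We obtain an event $\mathcal E$, of probability at least $1-\delta/(3T)$ and determined by $X_1,\dots,X_s$, on which
\begin{equation}\label{eq:compare}
R(Q,w)+1\lesssim R(\hat Q,w)+1\lesssim R(Q,w)+1\,,\qquad\sigma_C^2+\tfrac\ell s\lesssim\hat\sigma_C^2+\tfrac\ell s\lesssim\sigma_C^2+\tfrac\ell s\,,
\end{equation}
for every $C$ and every $w$ with $\min_Cw_C\geq\ell/s$. Let $\hat w$ solve the convex program
$$\text{minimise }\sum_C\pi(C)w_C\quad\text{subject to }R(\hat Q,w)\leq1\text{ and }\min_Cw_C\geq\ell/s\,.$$
(Any measurable choice within a factor $2$ of the minimum will do.) We set $v_C=\hat w_C+\hat\sigma_C\sqrt{r/s}$. Let $\tilde\mu_C$ and $\tilde o_C$ be the averages of $z_C(X_t)$ and $\osc_Cf_{X_t}$ over the next $s$ observations. On the cell $C$, we report
$$\tilde\mu_C\pm\big(Kv_C+2\tilde o_C+2\ell/s\big)\,,$$
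clipped to $[0,1]$, where $K$ is an absolute constant fixed below.

To prove coverage, we condition on the first $s$ observations. By the inequality of \citet{bousquet2002}, with probability at least $1-\delta/3$,
$$\|\tilde\mu-\mu\|_v\leq2R(Q,v)+\max_C\frac{\sigma_C}{v_C}\sqrt{\frac{2r}s}+\frac{4r}{3s\min_Cv_C}\,.$$
On $\mathcal E$, \eqref{eq:compare} and $v_C\geq\hat w_C\geq\ell/s$ bound the right-hand side by an absolute constant, which we take as $K$. The multiplicative Chernoff bound shows that, with probability at least $1-\delta/3$, we have $\E_P[\osc_Cf_X]\leq2\tilde o_C+2\ell/s$ for all $C$. Coverage follows, as $|F_P(y)-\mu_C|\leq\E_P[\osc_Cf_X]$ for $y\in C$.

To bound the width, take an integrable $w$ that is feasible for $O_s(P)$, and let $w'_C$ be its average over $C$ plus $\ell/s$. Then $R(Q,w')\leq1$. On $\mathcal E$, a constant multiple of $w'$ is feasible for the convex program, so $\sum_C\pi(C)\hat w_C\lesssim O_s(P)+\ell/s$. Jensen's inequality gives $O_s(P)\leq\frac TsO_T(P)$, and Minkowski's inequality gives $\sum_C\pi(C)\sigma_C\leq\int\sigma_P\,\dd\pi$. Also, $\sum_C\pi(C)\tilde o_C\leq\Delta(\Pi)$. Together with \eqref{eq:compare}, these facts bound $W$ on $\mathcal E$ as claimed. The complement of $\mathcal E$ contributes at most $1/T$.

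(b) We run the resampling experiment with $m=2T$ and $X_j^*\sim P$. By Markov's inequality, with probability at least $1/2$, the conditional probability given $\G$ that the band contains $F^*$ is at least $3/4$. We condition on such an outcome, and let $w=U-L+1/m$.

Let $(g_j')_{j\in J}$ be an independent copy of $(g_j)_{j\in J}$, and let $(H_k)_{0\leq k\leq|J|}$ be the partial sums of the terms $(g_j-g_j')/m$. These terms are independent and symmetric, with $\|\cdot\|_w$-norm at most $1$. With probability at least $9/16$ the band contains both versions of $F^*$, and then $\|H_{|J|}\|_w\leq1$. By L\'evy's inequality, $\PP(\max_k\|H_k\|_w>1)\leq7/8$. In particular, for each $k$,
$$\PP\big(\max_{k'\geq k}\|H_{k'}-H_k\|_w>2\big)\leq7/8\,.$$
Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $k>\tau_i$ with $\|H_k-H_{\tau_i}\|_w>2$. By independence, the number $N$ of $i\geq1$ for which $\tau_i$ exists satisfies $\PP(N\geq i)\leq(7/8)^i$. Hence $\E\|H_{|J|}\|_w\leq3\E[N]+2\leq23$. As $|J|\geq T$, Jensen's inequality shows that a fresh sample from $P$ satisfies $\E_P\|\hat F_T-F_P\|_w\leq46$. So $O_T(P)\leq46(W+1/m)$ with probability at least $1/2$, and the claim follows.\qed
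\end{proof}

For fixed $\delta$, the variance term in (a) is absorbed by the others. Indeed, a centred sum of independent $[0,1]$-valued variables with variance $V\geq1$ has fourth moment at most $4V^2$, and hence first absolute moment at least $\sqrt V/2$. So $\sigma_P/\sqrt T\leq2w+1/T$ for any feasible $w$. It follows that a single band matches the oracle at every law, up to a constant and the last two terms in (a). By (b), no band is much narrower on average over the empirical versions of that law. In particular, for fixed $\delta\leq1/8$, $W_T^\star(\delta)$ is of the order of $\sup_PO_T(P)$, up to the same two terms.

\section{Application to monotonic processes with several parameters}\label{sec:monotone}

We return to risk control, now with $d$ tuning parameters. Let $\Y=[0,1]^d$, ordered coordinate-wise, and let $\pi$ be the Lebesgue measure. For the lower bounds we use the \emph{corner process}, in which $x$ is a finite subset of $[0,1]^d$ and $f(x,y)=\mathbb I\{z\leq y\text{ for some }z\in x\}$. Its paths are non-decreasing.

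\begin{theorem}\label{thm:monotone}
Let $\delta\leq1/8$ and $\rho=\min\big\{1,\sqrt{(d\log(2d)+\log(1/\delta))/T}\big\}$.
\begin{enumerate}
\item[(a)] If all paths are non-decreasing, then $W_T^\star(\delta)\lesssim\rho$. Moreover, for suitable partitions, the anytime-valid band of \Cref{pro:band} always has width $W\lesssim\rho+\sqrt{T^{-1}\log\log(3T)}$.
\item[(b)] For the corner process, $W_T^\star(\delta)\gtrsim\rho$.
\item[(c)] For the corner process with $d\geq2$, every $(1-\delta)$-band satisfies $\sup_P\E_P[\sup_\Y(U-L)]\geq1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Split $\Y$ into $q^d$ cubes of side $1/q$. They form at most $dq^{d-1}$ chains in the direction $(1,\dots,1)$. Along each chain, the oscillations of a non-decreasing path sum to at most $1$. So this partition has gap at most $d/q$. We let $\Pi_j$ be the one with $q=d2^j$, so that $\Delta_j\leq2^{-j}$ and $\log|\Pi_j|\leq jd\log(2d)$. Since $\sum_j\sqrt{j2^{-j}}<\infty$, both claims follow by letting $k\to\infty$ in \eqref{eq:width}.

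(b) We first treat the dependence on $\delta$. The corner process has the constant paths $0$ and $1$. Let $P_0$ and $P_1$ be supported on these, with means $\frac12$ and $\frac12+\eps$, where $\eps=\frac14\min\{1,\sqrt{\log(1/\delta)/T}\}$. Let $p_i$ be the probability under $P_i$ that the band does not contain the constant $\frac12+\eps$, so that $p_1\leq\delta$. By the data processing inequality,
$$p_0\log(1/\delta)-\log2\leq\kl(p_0,p_1)\leq T\,\kl(\tfrac12,\tfrac12+\eps)\leq4T\eps^2\leq\tfrac14\log(1/\delta)\,.$$
Thus $p_0\leq7/12$, and under $P_0$ the band contains both constants with probability at least $1/4$. Hence
\begin{equation}\label{eq:twopoint}
W_T^\star(\delta)\geq\tfrac1{16}\min\big\{1,\sqrt{\log(1/\delta)/T}\big\}\geq\tfrac1{16\sqrt T}\,.
\end{equation}
We may therefore assume that both $d$ and $T$ exceed a large absolute constant.

The dependence on $d$ comes from a continuous version of the random monotone formula of \citet{talagrand1996}. Let $k=\lceil\sqrt d\rceil$. To generate a corner $z$, we draw $k$ independent uniform pairs $(i,a)$ from $[1:d]\times[0,1]$, and let $z_i$ be the largest $a$ paired with $i$, or $0$ if there is none. Then $\PP(z\leq y)=\bar y^k$, where $\bar y=\frac1d\sum_iy_i$. Let $P$ be the law of a set of independent corners, whose number is Poisson with mean $2^k$. The number of corners below $y$ is Poisson with mean $\lambda(y)=(2\bar y)^k$.

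Let $B=\{y:1\leq2\bar y\leq1+d^{-1/2}\}$. By symmetry and Chebyshev's inequality, $\pi(B)\geq1/3$. On $B$ we have $1\leq\lambda\leq e^2$. If $y,y'\in B$ and $\|y-y'\|_1\geq2\sqrt d$, their coordinate-wise minimum satisfies
$$\lambda(y\wedge y')=\big(\bar y+\bar y'-\|y-y'\|_1/d\big)^k\leq(1-d^{-1/2})^k\leq\tfrac12\,.$$
The numbers of corners in disjoint regions are independent, so
\begin{equation}\label{eq:sep}
\PP\big(f(X,y)=1\,,\,f(X,y')=0\big)=e^{-\lambda(y')}\big(1-e^{-\lambda(y)+\lambda(y\wedge y')}\big)\geq\kappa\,,\qquad\kappa=e^{-e^2}(1-e^{-1/2})\,.
\end{equation}

Let $w$ be feasible for $O_T(P)$, and $\omega=\int w\,\dd\pi$. The set $B\cap\{w\leq6\omega\}$ has measure at least $1/6$, while an $\ell^1$-ball of radius $2\sqrt d$ has volume $(4\sqrt d)^d/d!\leq(4e/\sqrt d)^d$. As $d$ is large, this set contains at least $d^{d/4}$ points at mutual $\ell^1$-distance at least $2\sqrt d$. We keep $N=\lfloor\min\{d^{d/4},e^{\kappa T/16}\}\rfloor\geq2$ of them, say $y^1,\dots,y^N$. By \eqref{eq:sep} and the Chernoff bound, the binary vectors $(f(X_t,y^i))_{t\leq T}$ differ pairwise in at least $\kappa T/2$ coordinates, with probability at least $1-\frac12N^2e^{-\kappa T/8}\geq\frac12$.

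Let $(\zeta_t)$ be independent random signs. The Sudakov minoration for Bernoulli processes \citep[Theorem 6.4.1]{talagrand2021} states that, for $N$ vectors $b^i\in[-1,1]^T$ at mutual Euclidean distance at least $a$, we have $\E\max_i\sum_t\zeta_tb^i_t\gtrsim\min\{a\sqrt{\log N},a^2\}$. With the feasibility of $w$ and symmetrisation, we get, for an absolute $c>0$,
$$6\omega\geq\E\max_i\big|\hat F_T(y^i)-F_P(y^i)\big|\geq\frac1{2T}\Big(\E\max_i\sum_{t=1}^T\zeta_tf(X_t,y^i)-\sqrt T\Big)\geq c\min\Big\{1,\sqrt{\tfrac{d\log d}T}\Big\}-\frac1{2\sqrt T}\,.$$
By \Cref{thm:oracle}(b), $\min\{1,\sqrt{d\log d/T}\}\lesssim W_T^\star(\delta)+T^{-1/2}$. Together with \eqref{eq:twopoint}, this proves (b).

(c) Replacing each corner by a close enough rational point below it leaves a path unchanged on any given finite set, so $\K$ is separable. Let $\pi'$ be the uniform law on the segment $\{(a,1-a,0,\dots,0):a\in[0,1]\}$. Its points are pairwise incomparable, so the indicator of any finite subset of it is the restriction of a path. Hence the Darboux gap under $\pi'$ is $1$, and we conclude by applying \Cref{thm:main} with $\pi'$.\qed
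\end{proof}

At a fixed level, the number of observations needed for a small average width $\eps$ is therefore of order $d\log(2d)/\eps^2$, and the factor $\log d$ is not an artefact of the grid. \Cref{thm:oracle}(a) also applies here. With cubes of side $1/(dT)$, its last two terms are of order $(d\log(dT)+\log(1/\delta))/T$. So, for monotonic processes in any fixed dimension and at a fixed level, the oracle width is attained up to a constant factor and an $O(T^{-1}\log T)$ term, without any smoothness assumption.

\section{Technicalities}

For a bounded Borel function $h$ and a partition $\Pi$, recall that $S_\Pi(h)=\sum_{C\in\Pi}\pi(C)\esssup_Ch$, where null cells are omitted. We have $\int h\,\dd\pi\leq S_\Pi(h)\leq\sup h$, and refining $\Pi$ cannot increase $S_\Pi(h)$. The first lemma removes a null set, as in \citet{adams2012} and \citet{vanhandel2013}.

\begin{lemma}\label{lemma:ess}
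If $\K$ is separable, then $\sup_{g\in\K}\{S_\Pi(g)+S_\Pi(-g)\}\geq\Delta$ for every partition $\Pi$.
\end{lemma}
\begin{proof}
Let $\K_0$ be countable and dense in $\K$. From each non-null cell, we remove the points where some $g\in\K_0$ lies above its essential supremum or below its essential infimum on that cell. These points form a null set, which we make into a new cell if it is non-empty. The resulting partition $\Pi'$ satisfies $\sum_{C\in\Pi'}\pi(C)\osc_Cg\leq S_\Pi(g)+S_\Pi(-g)$ for all $g\in\K_0$. The left-hand side is lower semi-continuous in $g$ for pointwise convergence. So its supremum over $\K_0$ equals $\Delta(\Pi')\geq\Delta$.\qed
\end{proof}

\begin{lemma}\label{lemma:step}
Let $\K$ be separable. For every partition $\Pi$ and all $M,\eps>0$, there are a finitely supported law $\nu$ on $\X$ and a refinement $\Pi'$ of $\Pi$ such that, for all Borel $h,h':\Y\to[-M,M]$,
$$\E_\nu\big[S_\Pi(h+f_X)+S_\Pi(h'-f_X)\big]\geq S_{\Pi'}(h)+S_{\Pi'}(h')+\Delta-\eps\,.$$
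\end{lemma}
\begin{proof}
Let $\mathcal B$ be the set of pairs $(h,h')$ in the ball of radius $M$ of $L^\infty(\pi)$. It is convex and weak$^*$ compact. For a finitely supported law $\nu$, let
$$\Lambda(\nu;h,h')=\E_\nu\big[S_\Pi(h+f_X)+S_\Pi(h'-f_X)\big]-\int(h+h')\dd\pi\,.$$
This is affine in $\nu$. It is convex and weak$^*$ lower semi-continuous in $(h,h')$, because an essential supremum over $C$ is the supremum of the averages over the non-null subsets of $C$.

Fix $(h,h')\in\mathcal B$ and $\eta>0$. Let $\Pi''$ be a refinement of $\Pi$ on whose cells bounded Borel versions of $h$ and $h'$ oscillate by at most $\eta$. For any path $g$,
$$S_\Pi(h+g)\geq S_{\Pi''}(h+g)\geq S_{\Pi''}(g)+\int h\,\dd\pi-\eta\,,$$
and likewise for $h'-g$. Applying \Cref{lemma:ess} to $\Pi''$ and letting $\eta\to0$, we find that $\sup_\nu\Lambda(\nu;h,h')\geq\Delta$.

The minimax theorem of \citet[Theorem 2]{fan1953} allows us to exchange minimum and supremum for a real function that is convex and lower semi-continuous on a compact convex set, and concave in its other argument. Hence there is a single finitely supported $\nu$ such that
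\begin{equation}\label{eq:minimax}
\Lambda(\nu;h,h')\geq\Delta-\eps/3\qquad\text{for all }(h,h')\in\mathcal B\,.
\end{equation}
Let $\Pi'$ be a refinement of $\Pi$ on whose cells $f_x$ oscillates by at most $\eps/3$, for each of the finitely many $x$ in the support of $\nu$. Given $h$, let $\tilde h$ be equal to $\esssup_Ch$ on each non-null cell $C$ of $\Pi'$, so that $\int\tilde h\,\dd\pi=S_{\Pi'}(h)$. For such $x$ and $C$,
$$\esssup_C(h+f_x)\geq\esssup_Ch+\inf_Cf_x\geq\esssup_C(\tilde h+f_x)-\eps/3\,.$$
So $S_\Pi(h+f_x)\geq S_\Pi(\tilde h+f_x)-\eps/3$. In the same way, $S_\Pi(h'-f_x)\geq S_\Pi(\tilde h'-f_x)-\eps/3$. The claim follows from \eqref{eq:minimax} applied to $(\tilde h,\tilde h')$.\qed
\end{proof}

The remaining lemmas are used for \Cref{thm:oracle}(a). We fix an integer $s\geq2$, and define $R$ as in its proof. For laws $Q$ and $Q'$ of a vector $Z\in[0,1]^n$, we say that $Q$ is \emph{$\eta$-dominated} by $Q'$ if
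$$\Var_Q(aZ_i+bZ_j)\leq2\Var_{Q'}(aZ_i+bZ_j)+\eta\qquad\text{for all }i,j\in[1:n]\text{ and }a,b\in[-1,1]\,.$$

\begin{lemma}\label{lemma:var}
Let $\hat Q$ be the empirical law of $s$ independent draws from $Q$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, each of $Q$ and $\hat Q$ is $\eta$-dominated by the other, where $\eta\lesssim\log(ns/\beta)/s$.
\end{lemma}
\begin{proof}
For $s$ i.i.d.\ variables in $[0,1]$, the square root of the unbiased sample variance is within $\sqrt{2u/(s-1)}$ of the standard deviation, with probability at least $1-2e^{-u}$ \citep[Theorem 10]{maurer2009}. After rescaling, we apply this to the at most $n^2(2s+1)^2$ variables $aZ_i+bZ_j$ in which $a$ and $b$ are multiples of $1/s$. We take a union bound, and square using $(p+q)^2\leq2p^2+2q^2$. Passing to arbitrary $a$ and $b$, and from the unbiased variance to the variance under $\hat Q$, changes each variance by $O(1/s)$.\qed
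\end{proof}

The last proof is a one-sided form of Lindeberg's replacement argument for a smoothed maximum (see \citealp{chatterjee2005}).

\begin{lemma}\label{lemma:compare}
Let $Q$ be $\eta$-dominated by $Q'$, let $\ell\geq\log(2n)$, and let $\min_iw_i\geq\ell/s$. Then
$$R(Q,w)\leq11\big(R(Q',w)+1+s\eta/\ell\big)\,.$$
\end{lemma}
\begin{proof}
For $v\in\R^{2n}$, let $\phi(v)=\log\sum_ie^{v_i}$ and $p_i=e^{v_i-\phi(v)}$. For $\xi\in[-1,1]^{2n}$, let $V(\xi)=\frac12\sum_{i,j}p_ip_j(\xi_i-\xi_j)^2$ be the variance of its coordinates under $p$. For $a\in[0,1]$, the second derivative of $a\mapsto\phi(v+a\xi)$ is the same variance under weights that are within a factor $e^2$ of $p$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\tfrac12e^{-2}V(\xi)\leq\phi(v+\xi)-\phi(v)-\sum_ip_i\xi_i\leq\tfrac12e^2V(\xi)\,.
\end{equation}
Now let $\xi$ have the $2n$ coordinates $\pm\frac\ell{sw_i}(Z_i-\E Z_i)$, with $Z\sim Q$, and define $\xi'$ in the same way from $Q'$. Both are centred and lie in $[-1,1]^{2n}$, and domination gives $\E V(\xi)\leq2\E V(\xi')+\eta/2$. Since $11^2\geq2e^4$, \eqref{eq:taylor} shows that, for every $v$,
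$$\E\phi(v+\xi/11)\leq\E\phi(v+\xi')+\eta\,.$$
Replacing $s$ independent copies one at a time, we get $\E\phi(\sum_t\xi^{(t)}/11)\leq\E\phi(\sum_t\xi'^{(t)})+s\eta$. The largest coordinate of $\sum_t\xi^{(t)}$ has expectation $\ell R(Q,w)$, and likewise for $Q'$. We conclude, as $\max_iv_i\leq\phi(v)\leq\max_iv_i+\log(2n)$.\qed
\end{proof}

\section{Conclusion}

We have shown that, for separable classes, the property of monotonic paths that makes shrinking bands possible is uniform Riemann integrability. When it holds, betting on envelopes succeeds, even with optional stopping and dependent data. When it fails, no method succeeds, and the Darboux gap gives the exact width that remains.

These results have limitations. \Cref{thm:main} is a worst-case statement, and does not prevent a band from shrinking at a particular law when $\Delta>0$. The constants in \Cref{thm:oracle,thm:monotone} have not been optimised, and we do not claim that our bands are numerically tighter than those of \citet{clerico2025} at small sample sizes.

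We leave open the order of $W_T^\star(\delta)$ when the discretisation terms in \Cref{thm:oracle} dominate. The size of the partitions cannot be the whole answer there, since VC classes admit bands of width $O(T^{-1/2})$ while their bracketing numbers can grow arbitrarily fast \citep[Proposition 1.7]{vanhandel2013}.

\end{document}
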